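# Exponential Stability of Gradient Projection Neural Networks at Non-regular Minimizers of Subanalytic Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Barbarosou and Maratos proved that their non-feasible gradient projection network is exponentially stable at a minimizer where the constraint gradients are linearly independent and the second order sufficient conditions hold. We remove linear independence for problems with $C^2$ subanalytic data (for example, analytic data) and a nowhere dense feasible set. With one constraint, the network needs no change. With two constraints it can be unstable, so we add a first order safeguard, which may be switched off wherever the Jacobian is well conditioned. With the safeguard active and a logarithmic gain, a point admitting Lagrange multipliers is exponentially stable if and only if the cost grows quadratically on the feasible set. The supremum of the attainable rates is determined exactly. When no multiplier is assumed, quadratic growth is equivalent to a Hölder form of exponential stability. The results are local, and existence of solutions is asserted for non-feasible initial points.**

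***Index Terms*—Recurrent neural networks, degenerate constraints, exponential stability, quadratic growth, subanalytic functions.**

## I. Introduction

Consider the problem

$$\text{(P)}\qquad \min_{x\in R^n}\{f(x):\ h(x)=0\},\tag{1}$$

where $h:R^n\to R^m$ has the $m\times n$ Jacobian $J(x)$. Let F be its feasible set. A long established way of solving (P) in continuous time is to combine a projected gradient flow for the cost with a Newton flow for the constraints:

$$\dot x=-\mu\,[\nabla f(x)+J(x)^{\mathrm T}\lambda],\qquad J(x)\dot x=-\rho\,h(x),\qquad \mu,\rho>0.\tag{2}$$

Such systems go back to Tanabe [2] and Yamashita [3]. Barbarosou and Maratos [1] realized (2) as a recurrent neural network, called NFGPNN. Their main theorem states that, for $C^2$ data, a minimizer $x^*$ is exponentially stable if it satisfies the second order sufficient conditions and is *regular*, that is, $J(x^*)$ has rank $m$.

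The same dynamics underlie null space gradient flows [4], the safe gradient flow [5], feedback linearization [6] and landing methods; see [7] for the history. To our knowledge, the exponential stability results for this family all require a constraint qualification. So does the recent result [8] for saddle point dynamics.

A second group of methods changes the projection. Quan and Cai [9] construct a projection matrix that is defined at non-regular points, and study feasible solutions with the invariance principle. Schechtman et al. [10] project onto the level sets of $\|h\|^2$, and obtain sublinear complexity bounds under a full rank assumption.

Among discrete algorithms, stabilized sequential quadratic programming [11], [12] and the method of multipliers [13] can converge rapidly without a constraint qualification. These results start the dual variables near a multiplier that satisfies a second order or noncriticality condition. Quadratic growth has also been related to subregularity of the subdifferential of semialgebraic functions [15], and exponential estimates for semiconvex subanalytic subgradient systems are given in [16]. Those works do not concern non-feasible trajectories.

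In this paper we assume no constraint qualification and no estimate of the multipliers. The data are $C^2$ and subanalytic, and F is nowhere dense. The decisive quantity is the growth modulus

$$\alpha=\liminf_{x\to x^*,\ x\in \mathrm F\setminus\{x^*\}}\frac{2\,[f(x)-f(x^*)]}{\|x-x^*\|^2},\tag{3}$$

with $\alpha=\infty$ if $x^*$ is isolated in F. The second order sufficient conditions imply $\alpha>0$, but at non-regular points the converse fails.

We first show that for $m=1$ the theorem of [1] holds for NFGPNN itself without regularity. For $m=2$ this is false, even with quadratic data. We therefore introduce a safeguarded network with a logarithmic gain. For any $m$, a point that admits multipliers, and at which the safeguard is active, is exponentially stable if and only if $\alpha>0$. The supremum of the rates is $\mu\alpha$. Finally, we characterize a Hölder form of exponential stability without assuming that multipliers exist.

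The safeguard borrows from dual stabilization [11], [12], from the Levenberg–Marquardt parameter $\|h\|$ of [14], and from the aggregation of constraints in [10]. The main technical step, Lemma 4, is a quantitative form of the Bochnak–Łojasiewicz inequality [17], modelled on the characteristic exponents of Kurdyka, Mostowski and Parusiński [19]. We also use Kurdyka's device of following the worst point of each level set [18], and a stratification argument in the manner of [20].

Section II derives the network and Section III states the results. Section IV gives examples that delimit them, and Section V concludes. The main proofs are in the Appendix.

## II. Derivation of the Neural Network

The second equation of (2) forces the direction of $h(x(t))$ to stay constant. Near a non-regular point, keeping this direction constant may require a large displacement of $x$. We therefore continue to prescribe the decay of $\|h\|$, but only penalize changes of direction. For $x\notin\mathrm F$ put

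$$s=\|h(x)\|,\qquad u=h(x)/s,\qquad \Pi=I-uu^{\mathrm T},\tag{4}$$

and put $s=0$ on F. Let $\kappa(x)\ge0$ be a weight. The *safeguarded network* is

$$\dot x=-\mu\,[\nabla f+J^{\mathrm T}\lambda],\tag{5}$$

$$J\dot x=-\sigma h+\mu\kappa s\,\Pi\lambda ,\tag{6}$$

where the right hand side of (6) is zero on F. We consider a *constant gain* and a *logarithmic gain*:

$$\sigma=\rho\qquad\text{or}\qquad \sigma=\rho\,[1+\kappa\log(1+1/s)].\tag{7}$$

A solution is a locally absolutely continuous $x(t)$ that satisfies (5), (6) for almost every $t$, with some $\lambda(t)$. We write $x_o=x(0)$.

The network coincides with NFGPNN on F and wherever $\kappa=0$. If $m=1$, then $\Pi=0$, so with the constant gain it coincides with NFGPNN everywhere.

Multiplication of (6) by $u^{\mathrm T}$ gives, outside F,

$$\dot s=-\sigma s.\tag{8}$$

Hence feasible solutions remain feasible. Since $\sigma$ grows at most like $\log(1/s)$ on bounded sets, non-feasible solutions do not reach F in finite time.

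Elimination of $\dot x$ gives

$$M\lambda=(\sigma/\mu)\,h-J\nabla f,\qquad M=JJ^{\mathrm T}+\kappa s\,\Pi .\tag{9}$$

For $\kappa>0$ and $x\notin\mathrm F$, the matrix $M$ is positive definite if and only if $J^{\mathrm T}u\ne0$, whatever the rank of $J$. The explicit form of the network is then

$$\dot x=-\mu g-\sigma d,\qquad g=\nabla f-J^{\mathrm T}M^{-1}J\nabla f,\qquad d=J^{\mathrm T}M^{-1}h.\tag{10}$$

The vectors $g$ and $d$ are a projected gradient and a Newton step in a suitable metric. Define $T_x=\{v:u^{\mathrm T}Jv=0\}$ and

$$\langle v,w\rangle_x=v^{\mathrm T}w+\frac{(Jv)^{\mathrm T}\Pi\,Jw}{\kappa s},\qquad \|v\|_x=\langle v,v\rangle_x^{1/2}\ge\|v\|.\tag{11}$$

*Proposition 1:* Let $x\notin\mathrm F$, $\kappa(x)>0$ and $J^{\mathrm T}u\neq0$. Then

$$g\in T_x,\qquad \langle g,v\rangle_x=\nabla f^{\mathrm T}v\quad\forall v\in T_x,\tag{12}$$

$$u^{\mathrm T}Jd=s,\qquad \|d\|_x=\min\{\|w\|_x:\ u^{\mathrm T}Jw=s\}.\tag{13}$$

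In particular, along (10),

$$\dot f=-\mu\|g\|_x^2-\sigma\nabla f^{\mathrm T}d.\tag{14}$$

*Proof:* Put $\eta=M^{-1}J\nabla f$ and $\zeta=M^{-1}h$. Then $Jg=\kappa s\Pi\eta$ and $Jd=h-\kappa s\Pi\zeta$, so $g\in T_x$ and $u^{\mathrm T}Jd=s$. For $v\in T_x$ we have $\Pi Jv=Jv$, hence

$$\langle g,v\rangle_x=g^{\mathrm T}v+\eta^{\mathrm T}Jv=\nabla f^{\mathrm T}v,\qquad \langle d,v\rangle_x=d^{\mathrm T}v-\zeta^{\mathrm T}Jv=0 .$$

The last equality gives the minimum property in (13). □

The following assumption concerns a given point $x^*\in\mathrm F$.

*Assumption 1:* In a neighborhood of $x^*$: (a) $f$ and $h$ are twice continuously differentiable and subanalytic; (b) F has empty interior; (c) $\kappa$ is Lipschitz, subanalytic and positive.

*Remark 1:* Part (a) covers analytic functions and $C^2$ semialgebraic functions. For analytic $h$, part (b) only excludes $h\equiv0$. Part (c) is satisfied by $\kappa\equiv1$. Nothing is assumed about the rank of $J$, and $m\ge n$ is allowed. Lemma 1 shows that (10) is well defined at every non-feasible point near $x^*$.

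## III. Convergence Results

We say that $x^*$ is *exponentially stable with rate* $\gamma>0$ if there are $\psi\ge1$ and a neighborhood $U$ of $x^*$ with two properties. First, every $x_o\in U\setminus\mathrm F$ generates a unique solution, defined for all $t\ge0$. Second, every solution with $x_o\in U$, feasible or not, satisfies

$$\|x(t)-x^*\|\le\psi\,\|x_o-x^*\|^{\theta}\,e^{-\gamma t}\tag{15}$$

on its interval of existence, with $\theta=1$. If this holds with some $\theta\in(0,1]$, we call $x^*$ *Hölder exponentially stable*.

*Remark 2:* Existence is not asserted for feasible initial points, because (2) may have no solution from a non-regular feasible point. Under Assumption 1, the non-feasible points form an open set of full measure near $x^*$.

### A. Local Convergence Results

A multiplier at $x^*$ is a vector $\lambda$ with $\nabla f(x^*)+J(x^*)^{\mathrm T}\lambda=0$. The *sufficient conditions* hold with $\lambda$ if, in addition, the Hessian of $f+\lambda^{\mathrm T}h$ at $x^*$ is positive definite on $\ker J(x^*)$. Our main result is the following.

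*Theorem 1:* Let Assumption 1 hold and let $x^*$ admit a multiplier. Then $x^*$ is an exponentially stable equilibrium of (5), (6) with the logarithmic gain if and only if $\alpha>0$.

*Proof:* See the Appendix. □

One choice of weight, made without knowledge of $x^*$, covers regular and non-regular minimizers together.

*Corollary 1.1:* Let Assumption 1(a), (b) hold. Fix $\delta>0$, and use the logarithmic gain with

$$\kappa=\max\{0,\ 1-\det(JJ^{\mathrm T})/\delta\}.$$

This network equals NFGPNN wherever $\det(JJ^{\mathrm T})\ge\delta$. If the sufficient conditions hold at $x^*$ with some multiplier, then $x^*$ is exponentially stable.

*Proof:* If $\kappa(x^*)>0$, apply Theorem 1. Otherwise $x^*$ is regular and $\kappa=O(r)$, where $r=\|x-x^*\|$. Then $M=JJ^{\mathrm T}+O(r^2)$ and $\sigma h=\rho h+o(r)$, so the vector field differs from that of NFGPNN by $o(r)$. The proof of [1, Theorem 1] provides a Lyapunov function for NFGPNN that is comparable to $r^2$, has gradient $O(r)$, and has derivative at most a negative multiple of $r^2$. It remains a Lyapunov function under an $o(r)$ perturbation. Existence and uniqueness follow from (8), since the field is locally Lipschitz outside F. □

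The constant gain is enough under a stronger hypothesis.

*Theorem 2:* Let Assumption 1 hold, and let the sufficient conditions hold at $x^*$ with the multiplier of least norm. Then $x^*$ is an exponentially stable equilibrium of (5), (6) with the constant gain, for all $\mu,\rho>0$.

*Proof:* See the Appendix. □

*Corollary 2.1:* Let $m=1$, let Assumption 1(a), (b) hold, and let the sufficient conditions hold at $x^*$ with some multiplier $\lambda$. Then $x^*$ is an exponentially stable equilibrium of the unmodified NFGPNN, even if $\nabla h(x^*)=0$.

*Proof:* Replacing $f$ by $f+\lambda h$ does not change the solutions $x(t)$ of (2). After this replacement, the sufficient conditions hold with the multiplier $0$. Apply Theorem 2 with $\kappa\equiv1$. □

### B. Minimizers without Multipliers

A non-regular minimizer need not admit a multiplier. The network can still converge to it exponentially.

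*Theorem 3:* Let Assumption 1 hold. With either gain, $x^*$ is Hölder exponentially stable for (5), (6) if and only if $\alpha>0$.

*Proof:* See the Appendix. □

For $m=1$ and the constant gain, this is again a statement about NFGPNN itself.

### C. Rate of Convergence

*Theorem 4:* Let Assumption 1 hold, let $x^*$ admit a multiplier, and let $\alpha>0$. With the logarithmic gain, $x^*$ is exponentially stable with every rate $\gamma\in(0,\mu\alpha)$. With either gain, it is not exponentially stable with any rate $\gamma>\mu\alpha$.

*Proof:* See the Appendix. □

Thus the supremum of the rates depends only on $\mu$ and on the restriction of $f$ to F. Degeneracy of the equations that describe F can affect $\psi$ and $U$, but not this supremum.

## IV. Examples

The examples are treated analytically. For the safeguarded network we take $\kappa\equiv1$.

*Example 1 (a safeguard is needed for $m=2$):* Let

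$$f=x_1^2+x_2^2+x_3^2,\qquad h=\big(x_1(1-x_2),\ x_1^2\big).$$

Here $\mathrm F=\{x_1=0\}$. The origin is the only minimizer, and it satisfies the sufficient conditions with $\lambda=0$. The Jacobian has full rank at every non-feasible point. NFGPNN gives $h(x(t))=e^{-\rho t}h(x_o)$, so for $x_o\notin\mathrm F$,

$$x_1(t)=e^{-\rho t/2}x_1(0),\qquad 1-x_2(t)=e^{-\rho t/2}\,(1-x_2(0)),\qquad x_3(t)=e^{-2\mu t}x_3(0).$$

Every non-feasible solution therefore tends to $(0,1,0)$, which is not a minimizer. For the safeguarded network the origin is exponentially stable with either gain. The logarithmic gain gives every rate below $2\mu$.

*Example 2 (the roles of the gain and of the multiplier):* Let $h=x_1^2+x_2^4$ on $R^2$, so that $\mathrm F=\{0\}$ and $\alpha=\infty$.

(a) Take $f=-x_2^2/2$. Multipliers exist, but none satisfies the sufficient conditions. Theorem 1 still applies. With the constant gain, put $x=\varepsilon X$. As $\varepsilon\to0$, the field for $X$ converges to $(-\rho X_1/2,\ \mu X_2)$, locally uniformly on $X_1\ne0$. The solution from $(\varepsilon,\varepsilon)$ thus satisfies $x_2(t)/\varepsilon\to e^{\mu t}$ for each $t$. So Theorem 1 is false for the constant gain.

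(b) Take $f=x_2$. No multiplier exists, and Theorem 3 applies. Suppose that (15) held with $\theta=1$, and start from $(\varepsilon,0)$. For small $\varepsilon$ and $t\le\sqrt\varepsilon$, (8) gives $s\ge\varepsilon^2/2$ with either gain, while $\|x\|\le\psi\varepsilon$. Hence $\nabla h$ is asymptotically parallel to the $x_1$ axis, $\sigma\|d\|\to0$, and $\dot x_2=-\mu+o(1)$. Then $|x_2(\sqrt\varepsilon)|\sim\mu\sqrt\varepsilon$, which contradicts $\|x\|\le\psi\varepsilon$. So one cannot take $\theta=1$ in Theorem 3.

*Example 3 (subanalyticity cannot be replaced by smoothness):* On $R^2$, let $f=\|x\|^2$ and $h=e^{-1/x_1^2}\sin(1/x_1)$, with $h=0$ for $x_1=0$. The data are $C^\infty$, and the origin satisfies the sufficient conditions. The points $(1/(j\pi),0)$, $j=1,2,\dots$, are regular strict local minimizers. They are equilibria accumulating at the origin, which is therefore not asymptotically stable.

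## V. Conclusions

For $C^2$ subanalytic problems with a nowhere dense feasible set, regularity can be removed from the stability theorem of [1]. One constraint requires no change of the network, while several constraints may require a safeguard. With the safeguard active and the logarithmic gain, quadratic growth is necessary and sufficient for exponential stability of a point with multipliers, and its modulus determines the supremum of the rates. Discretization and circuit implementation of the safeguard are not addressed here.

## Appendix

Assumption 1 holds throughout. We take $x^*=0$ and $f(0)=0$, and write $r=\|x\|$ and $J_*=J(0)$. The initial values of $r$ and $s$ are $r_o$ and $s_o$.

We work in a closed ball $B$ about $0$, which is shrunk when necessary. On $B$ we have $r<1$, $s<1$ and $s\le Cr$, and $\kappa$ lies between positive constants. The letter $C$ denotes positive constants that do not depend on the point or the solution.

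### Facts on subanalytic functions

The restrictions of $f,h,\kappa$ to $B$ are globally subanalytic, a property we call *definable*. Sets and functions obtained from them by first order formulas are also definable. The gain $\sigma$ is never required to be definable. Facts (F1) and (F2) are in [21], and (F3) is the preparation theorem [22], [23].

**(F1)** Definable sets have finite decompositions into $C^1$ cells, on which given definable functions are $C^1$. Definable choice and curve selection hold. In a definable family of functions of one variable, the number of intervals of smoothness and monotonicity is uniformly bounded.

**(F2)** For small $\tau>0$, a definable function of $\tau$ is either zero or a convergent Puiseux series $c\tau^l+\cdots$, with $c\neq0$ and $l$ rational. The series may be differentiated termwise. In particular, a definable curve in $R^n\setminus\{0\}$ tending to $0$ can be parametrized by $r$, and then $\|x'(r)\|\to1$ and $rx'(r)=x(r)+o(r)$.

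**(F3)** For a definable function $\nu$ on $R^2$, the plane is covered by finitely many definable sets, on each of which

$$\nu(r,s)=a(r)\,|s-c(r)|^{p}\,E(r,s),$$

with $a,c$ definable, $p$ rational and $1/2<E<3/2$.

We also need the following standard consequence of (F1).

**(F4)** Let $\chi$ be bounded, definable and $C^1$ on $\{0<r<\varepsilon,\ 0<s<e(r)\}$, where $e$ is positive and continuous. Put $\bar\chi(r)=\lim_{s\to0}\chi(r,s)$. Then, for all small $r$, $\partial_r\chi(r,s)\to\bar\chi'(r)$ as $s\to0$.

Indeed, the limit of $\partial_r\chi$ exists in $[-\infty,\infty]$ by monotonicity. Suppose it differs from $\bar\chi'(r)$ for infinitely many $r$. By (F1) there are $\eta>0$ and a rectangle $[r_1,r_2]\times(0,s_1)$ on which $\bar\chi$ is $C^1$ and $\partial_r\chi-\bar\chi'$ is everywhere at least $\eta$, or everywhere at most $-\eta$. Integrating in $r$ and letting $s\to0$ gives a contradiction.

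Finally, along any $C^1$ curve of non-feasible points, differentiation of $h=su$ gives

$$u^{\mathrm T}Jx'=s',\qquad \|x'\|_x^2=\|x'\|^2+\frac{s}{\kappa}\|u'\|^2 .\tag{16}$$

### Estimates near the feasible set

*Lemma 1:* If $B$ is small, then $J^{\mathrm T}u\ne0$ on $B\setminus\mathrm F$, and $\|d\|_x\le Cs^q$ there for some $q>0$.

*Proof:* Suppose that $J^{\mathrm T}u$ vanished at points of $B\setminus\mathrm F$ with arbitrarily small $s$. Then (F1) would give a $C^1$ curve of such points parametrized by $s$, and (16) would give $0=1$.

For small $s>0$, choose definably a point $x(s)$ that maximizes $\|d\|_x$ on the compact set $\{x\in B:\|h(x)\|=s\}$. By (16), $w=sx'(s)$ is admissible in (13). The maximum is therefore at most $s\|x'(s)\|+Cs^{3/2}\|u'(s)\|$. Since $x(s)$ and $u(s)$ are bounded, (F2) bounds this by $Cs^q$ for some $q>0$. Now shrink $B$. □

The field (10) is thus locally Lipschitz on $B\setminus\mathrm F$. By (8), a non-feasible solution is unique and can be continued for as long as it stays in the interior of $B$. The stability estimates below keep it there when $r_o$ is small, so they also prove existence for all $t\ge0$. Moreover, while the solution is in $B$,

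$$\int\sigma\|d\|\,dt\le C\int_0^{s_o}s^{q-1}\,ds\le Cs_o^{\,q}.\tag{17}$$

*Lemma 2:* Let $0<\beta<\alpha$. There is $N\ge1$ such that, if $B$ is small, then with either gain

$$f\ge\beta r^2/2,\qquad \dot f\le-2\mu\beta f\qquad\text{on }\{x\in B:\ s\le r^N\}.\tag{18}$$

The second inequality holds at almost every time at which a solution lies in this set.

*Proof:* Fix $\beta_1\in(\beta,\alpha)$.

(a) *Feasible curves.* Let $\bar x(r)$ be a definable curve in F with $\|\bar x(r)\|=r$, and put $\varphi(r)=f(\bar x(r))$. By (3) and (F2), $\varphi=cr^l+\cdots$ with $c>0$, where either $0<l<2$, or $l=2$ and $2c\ge\alpha$. Since $(\varphi')^2/\varphi\sim l^2c\,r^{l-2}$, for small $r$ we have

$$\varphi>\beta_1r^2/2,\qquad (\varphi')^2>2\beta_1\varphi\,\|\bar x'\|^2.\tag{19}$$

(b) *Feasible solutions.* The first inequality of (18) holds on F by (3). Partition $\mathrm F\cap B$ into finitely many $C^1$ cells $S$, one of which is $\{0\}$. Let $\nabla_Sf$ be the projection of $\nabla f$ onto the tangent space of $S$. Curve selection and (19) give $\|\nabla_Sf\|^2\ge2\beta_1f$ on each cell near $0$.

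Almost every time $t$ with $x(t)\in S$ is a point of differentiability and is not isolated among such times. At these times $\dot x$ is tangent to $S$. Since $h=0$ on $S$, the vector $J^{\mathrm T}\lambda$ is normal to $S$. Hence (5) gives $\dot x=-\mu\nabla_Sf$, and $\dot f\le-2\mu\beta_1f$.

(c) *Non-feasible solutions.* Let $A$ be the definable set of points of $B\setminus\mathrm F$ at which $f<\beta_1r^2/2$ or $\|g\|_x^2<2\beta_1f$. Put

$$\underline s(r)=\inf\{\|h(x)\|:\ x\in A,\ \|x\|=r\},\qquad\inf\emptyset=\infty .$$

We claim that $\underline s(r)>0$ for all small $r$. Otherwise $\underline s(r)=0$ for all small $r$. By (F1) there is then a definable $C^1$ map $x(r,s)\in A$, on a region as in (F4), with $\|x(r,s)\|=r$ and $\|h(x(r,s))\|=s$. Its limit $\bar x(r)$ as $s\to0$ is a curve as in (a).

By (16), $v=\partial_rx$ belongs to $T_x$. Fix a small $r$ and apply (F4) to the components of $x$ and $u$. As $s\to0$, we obtain

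$$f\to\varphi(r),\qquad\nabla f^{\mathrm T}v\to\varphi'(r),\qquad\|v\|_x\to\|\bar x'(r)\|.$$

By (12), $\|g\|_x\ge|\nabla f^{\mathrm T}v|/\|v\|_x$. So (19) shows that $x(r,s)\notin A$ for small $s$. This contradiction proves the claim.

By (F2), there is $N\ge\max\{1,6/q\}$ with $\underline s(r)>r^N$ for small $r$. Points with $0<s\le r^N$ therefore lie outside $A$. At such points, (14), (7) and Lemma 1 give

$$\dot f\le-2\mu\beta_1f+Cs^{q/2}\le-2\mu\beta_1f+Cr^3 .$$

Since $f\ge\beta_1r^2/2$, the right hand side is at most $-2\mu\beta f$ for small $r$. □

### Proof of Theorem 3

(a) *Sufficiency.* Take $\beta$ and $N$ as in Lemma 2, and $C_0>0$ with $|f|\le C_0r$ on $B$. Define

$$W=\max\{f,\ C_0s^{1/N}\}.$$

If $s>r^N$, then $W=C_0s^{1/N}>C_0r\ge f$. Together with (18), this shows that $r^2\le CW$ on $B$, and that (18) applies whenever $W=f$. By (8) and (18), along any solution in $B$ and for almost every $t$,

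$$\dot W\le-2\gamma W,\qquad 2\gamma=\min\Big\{2\mu\beta,\ \inf_{B\setminus\mathrm F}\sigma/N\Big\}>0.$$

Consequently

$$r(t)^2\le C\,W(x(t_1))\,e^{-2\gamma(t-t_1)},\qquad t\ge t_1\ge0.\tag{20}$$

Since $W(x_o)\le Cr_o^{1/N}$, (15) follows with $\theta=1/(2N)$.

(b) *Necessity.* We may assume that $0$ is not isolated in F. Let $\bar x\ne0$ be a feasible point close to $0$, and let non-feasible initial points $x_o$ tend to $\bar x$. This is possible by Assumption 1(b).

By (15), the solutions stay in $B$, converge to $0$, and satisfy $r(t_1)\le r_o/2$ at a time $t_1=C\log(1/r_o)$. From (10), (14) and (17),

$$f(x_o)=\mu\int_0^\infty\|g\|_x^2\,dt+O(s_o^q),\qquad \frac{r_o}{2}\le\mu\int_0^{t_1}\|g\|_x\,dt+O(s_o^q).$$

Apply the Cauchy–Schwarz inequality and let $x_o\to\bar x$. This gives

$$f(\bar x)\ge\frac{\|\bar x\|^2}{C\log(1/\|\bar x\|)}.$$

The function $r\mapsto\min\{f(x):x\in\mathrm F,\ \|x\|=r\}$ is definable and is defined for all small $r$. By the last inequality, its Puiseux series has a positive leading coefficient and a leading exponent at most $2$. Hence $\alpha>0$. □

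### Estimates proportional to the distance from the minimizer

To obtain $\theta=1$, we must control a solution while $s$ is still large compared with $r^N$.

*Lemma 3:* For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for each non-feasible $x$ sufficiently close to $0$, some vector $\xi$ satisfies

$$\|\xi-x\|\le\varepsilon r,\qquad u^{\mathrm T}J\xi\ge s/2,\qquad\|J\xi\|\le C_\varepsilon s.$$

*Proof:* Let $c(x)\in(0,\infty]$ be the infimum of $\|J\xi\|/s$ over the vectors that satisfy the first two inequalities. Suppose that $c$ is unbounded in every neighborhood of $0$. Curve selection, applied to the graph of $1/(1+c)$, gives a non-feasible definable curve $x(r)$ along which $c\to\infty$.

By (F2), $h(x(r))=r^lh_0+\cdots$ with $h_0\ne0$, and $l\ge1$ because $s\le Cr$. The vector $\xi=rx'(r)$ satisfies $\xi=x+o(r)$ and $J\xi=l\,h+o(s)$. Hence $c\le l+o(1)$ along the curve, a contradiction. □

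The next lemma says that the Newton step is small compared with $r$, except where $s$ is close to one of finitely many powers of $r$.

*Lemma 4:* There are exponents $1=l_1<\dots<l_k$, one of which is $2$, and $b\in(0,1/2]$ such that, if $B$ is small,

$$\|d\|_x\le C\,r\,e^{-b\Delta}\quad\text{on }B\setminus\mathrm F,\qquad\text{where }\Delta=\min_j|\log s-l_j\log r| .\tag{21}$$

*Proof:* For any list of exponents containing $1$ and $2$, the bound $s\le Cr$ gives

$$s/r\le Ce^{-\Delta},\qquad\min\{\sqrt s/r,\ r/\sqrt s\}\le e^{-\Delta/2}.\tag{22}$$

Let $y$ be the orthogonal projection of $x$ onto $(\ker J_*)^\perp$. Since $J_*y=J_*x=h+O(r^2)$, there is $C_1>0$ such that

$$\|y\|\le C(s+r^2),\qquad\|Jy-h\|\le C_1r^2.\tag{23}$$

By (13), $\|d\|_x\le2\|w\|_x$ whenever $u^{\mathrm T}Jw\ge s/2$.

(a) *The region $s\ge2C_1r^2$.* Here (23) gives $u^{\mathrm T}Jy\ge s/2$ and $\|\Pi Jy\|\le C_1r^2$. Thus

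$$\|d\|_x\le2\|y\|_x\le Cr\,(s/r+r/\sqrt s).$$

Since $r/\sqrt s$ is bounded in this region, (21) follows from (22).

(b) *Two bounds in the region $s<2C_1r^2$.* Let $\nu(r,s)$ be the maximum of $\|d\|_x/r$ over $\{x\in B:\|x\|=r,\ \|h(x)\|=s\}$. Put $\nu=0$ if this set is empty or if $s\notin(0,2C_1r^2)$. Lemma 3 with $\varepsilon=1$ gives $\|d\|_x\le2\|\xi\|_x\le C(r+\sqrt s)$. Hence $\nu\le C$.

Choose a definable maximizer $x(r,s)$ wherever $\nu>0$. For fixed $r$ and all but finitely many such $s$, the vector $s\,\partial_sx$ is admissible in (13). Since $\sqrt s\le Cr$, (16) yields

$$\nu(r,s)/s\le C\big(\|\partial_s(x/r)\|+\|\partial_su\|\big).$$

The components of $x/r$ and $u$ lie in $[-1,1]$. By (F1), their numbers of monotonicity intervals in $s$ are bounded independently of $r$. Therefore

$$\int_0^\infty\nu(r,s)\,\frac{ds}{s}\le C\qquad\text{for all small }r.\tag{24}$$

(c) *Choice of the exponents.* Apply (F3) to $\nu$ and refine the covering into cells. For small $r>0$, the cells are the graphs of finitely many definable functions of $r$ and the bands they delimit. Let $l_1<\dots<l_k$ consist of $1$, $2$, and the leading exponents greater than $1$ of these functions and of the centers $c(r)$ in (F3). For small $r$, define

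$$\Omega_j=\{Kr^{l_{j+1}}<s<r^{l_j}/K\}\quad(j<k),\qquad \Omega_k=\{0<s<r^{l_k}/K\}.$$

If $K$ is large, each $\Omega_j$ lies in one band, and the center of that band satisfies either $|c(r)|\le s/2$ throughout $\Omega_j$ or $|c(r)|\ge2s$ throughout $\Omega_j$. By (F2) and (F3), on $\Omega_j$ the function $\nu$ is either zero or lies between positive constant multiples of a monomial $r^{p_1}s^{p_2}$. In the second case, we apply (24) to the section of $\Omega_j$ at $r$.

- If $p_2>0$, then $r^{p_1+p_2l_j}\le C$. Hence $\nu\le C(s/r^{l_j})^{p_2}$.
- If $p_2<0$, then $j<k$ and $r^{p_1+p_2l_{j+1}}\le C$. Hence $\nu\le C(r^{l_{j+1}}/s)^{|p_2|}$.
- If $p_2=0$, then $j<k$ and $r^{p_1}\log(1/r)\le C$, so $p_1>0$. Since $s/r^{l_j}\ge r^{l_{j+1}-l_j}$, we get $\nu\le C(s/r^{l_j})^{p_1/(l_{j+1}-l_j)}$.

On $\Omega_j$, the ratios $s/r^{l_j}$ and $r^{l_{j+1}}/s$ are at most $e^{-\Delta}$. So (21) holds on every $\Omega_j$ with a sufficiently small $b>0$. The remaining points with $s<2C_1r^2$ have $\Delta\le\log K$, and there the bound $\nu\le C$ suffices. □

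When multipliers exist, let $\lambda^*$ be the one of least norm, and put $L=f+\lambda^{*\mathrm T}h$. Then

$$\|\nabla L\|\le Cr,\qquad |f|\le C(r^2+s).\tag{25}$$

*Lemma 5:* If a multiplier exists, then on $B\setminus\mathrm F$,

$$\|g\|\le Cr,\qquad|(g-\nabla L)^{\mathrm T}v|\le Cr\,\|Jv\|/\sqrt s\quad\forall v\in T_x.\tag{26}$$

*Proof:* By (12), $g$ minimizes $\|v\|_x^2-2\nabla f^{\mathrm T}v$ over $T_x$. On $T_x$, this function differs by a term independent of $v$ from

$$\Phi(v)=\|v-\nabla L\|^2+\frac{\|\Pi(Jv+\kappa s\lambda^*)\|^2}{\kappa s}.$$

The least norm multiplier is orthogonal to $\ker J_*^{\mathrm T}$, so $\lambda^*=J_*a$ for some vector $a$. Put $v_0=\kappa\,[(u^{\mathrm T}Ja)\,d-sa]$. By (13), $v_0\in T_x$, and

$$\Pi(Jv_0+\kappa s\lambda^*)=\kappa\,[(u^{\mathrm T}Ja)\,\Pi Jd-s\,\Pi(J-J_*)a].$$

Lemma 4 gives $\|d\|\le Cr$ and $\|\Pi Jd\|\le Cr\sqrt s$. Hence $\Phi(g)\le\Phi(v_0)\le Cr^2$.

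It follows that $\|g\|\le Cr$, and that $z=\Pi(Jg+\kappa s\lambda^*)$ satisfies $\|z\|\le Cr\sqrt s$. Stationarity of $\Phi$ at $g$ reads $(g-\nabla L)^{\mathrm T}v=-z^{\mathrm T}Jv/(\kappa s)$ for $v\in T_x$. This gives the second bound. □

*Lemma 6:* Let $D>0$, and let $\gamma\in R$ satisfy $\gamma\le\rho/(2l_k)$. Suppose that a non-feasible solution in $B$, with either gain, satisfies

$$\dot r/r\le-\gamma+D\sigma e^{-b\Delta}.$$

Then $r(t)\le e^{4kD/b}\,r_o\,e^{-\gamma t}$.

*Proof:* Put $p(t)=\log r(t)+\gamma t$ and $\bar p(t)=\max_{0\le\tau\le t}p(\tau)$. The function $\bar p$ is nondecreasing and locally Lipschitz. Define

$$Z_j=\log s-l_j(\bar p-\gamma t).$$

By (8) and $\sigma\ge\rho$, we have $\dot Z_j\le-\sigma+l_j\gamma\le-\sigma/2$ almost everywhere.

At almost every $t$ with $\dot{\bar p}>0$, we have $\bar p=p$ and $\dot{\bar p}=\dot p$, and hence $\Delta=\min_j|Z_j|$. Therefore, almost everywhere,

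$$\dot{\bar p}\le2D\sum_{j=1}^ke^{-b|Z_j|}\,|\dot Z_j|.$$

Each $Z_j$ is monotone, so each term of the sum has integral at most $\int_Re^{-b|Z|}dZ=2/b$. Thus $p(t)\le\bar p(t)\le p(0)+4kD/b$. □

### Proof of Theorem 1

Necessity follows from Theorem 3.

For sufficiency, fix any $\gamma\in(0,\mu\alpha)$, and take $N$ from Lemma 2 with $\beta=\gamma/\mu$. The logarithmic gain tends to infinity as $s\to0$, so we may shrink $B$ until $\sigma\ge2N\gamma$ on $B\setminus\mathrm F$. Then (20) holds with this $\gamma$.

For a feasible solution, (25) gives $W(x_o)\le Cr_o^2$. So (20) with $t_1=0$ proves (15) with $\theta=1$.

For a non-feasible solution, (10), (21) and (26) give $\dot r/r\le C+C\sigma e^{-b\Delta}$. Lemma 6, applied with a negative rate, yields

$$r(t)\le Ce^{Ct}r_o.\tag{27}$$

Put $c=\rho\min_B\kappa$. By (7) and (8), $\frac{d}{dt}\log(1/s)\ge c\log(1/s)$. Hence

$$s(t_1)\le s_o^{2N}\qquad\text{at }t_1=c^{-1}\log(2N).$$

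The time $t_1$ does not depend on $x_o$. By (27), $r\le Cr_o$ on $[0,t_1]$. Also $s(t_1)\le s(t_1)^{1/N}\le s_o^2\le Cr_o^2$. So (25) gives $W(x(t_1))\le Cr_o^2$. Using (27) on $[0,t_1]$ and (20) afterwards, we obtain $r(t)\le Cr_oe^{-\gamma t}$ for all $t\ge0$. □

### Proof of Theorem 2

Choose $\alpha_0>0$ with $v^{\mathrm T}\nabla^2L(0)v\ge\alpha_0\|v\|^2$ on $\ker J_*$. On F we have $f=L$ and, by (23), $\|y\|\le Cr^2$. Hence $\alpha\ge\alpha_0$, and feasible solutions are covered by (20) and (25) as before.

Let $\varepsilon>0$, and let $x\notin\mathrm F$ be sufficiently close to $0$. Below, $C$ does not depend on $\varepsilon$.

If $s<2C_1r^2$, take $\xi$ from Lemma 3. Otherwise take $\xi=x-y$, for which $J\xi=(J-J_*)\xi=O(r^2)$. In both cases,

$$\|\xi-x\|\le\varepsilon r+Cs,\qquad\|J\xi\|\le C_\varepsilon\min\{s,r^2\}.$$

The vector $v=\xi-(u^{\mathrm T}J\xi/s)\,d$ belongs to $T_x$, so $Jv=\Pi Jv$. By (21) and (22),

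$$\|v-x\|\le\varepsilon r+C_\varepsilon re^{-b\Delta},\qquad\|Jv\|/\sqrt s\le C_\varepsilon re^{-b\Delta}.$$

Taylor expansion and (23) give $x^{\mathrm T}\nabla L\ge(\alpha_0-\varepsilon)r^2-Crs$. Using (22), (25) and (26), we obtain

$$\begin{aligned}x^{\mathrm T}g&=x^{\mathrm T}\nabla L+(g-\nabla L)^{\mathrm T}v+(g-\nabla L)^{\mathrm T}(x-v)\\&\ge(\alpha_0-C\varepsilon)\,r^2-C_\varepsilon r^2e^{-b\Delta}.\end{aligned}$$

Fix $\varepsilon$ with $C\varepsilon\le\alpha_0/2$. Then (10) and (21) give

$$\dot r/r\le-\mu\alpha_0/2+D\rho\,e^{-b\Delta}$$

for some $D>0$. Lemma 6 with $\gamma=\min\{\mu\alpha_0/2,\ \rho/(2l_k)\}$ completes the proof. □

### Proof of Theorem 4

The first assertion was established in the proof of Theorem 1. For the second, let $\alpha<\infty$ and suppose that (15) holds with $\theta=1$. We show that $\gamma\le\mu\alpha$.

Fix $\eta\in(0,1)$ and $\beta\in(0,\alpha)$. Put $\phi=\sqrt{2f/\beta}$ on the set in (18), so that $\phi\ge r$ there. By (3), there are feasible points $\bar x\ne0$ arbitrarily close to $0$ with $\phi(\bar x)\le(\alpha/\beta)\|\bar x\|$. Choose one so close that solutions starting near it stay in the ball of Lemma 2. Let non-feasible initial points $x_o$ tend to $\bar x$, and write $\phi_o=\phi(x_o)$.

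Let $t_1$ be the first time at which $r=\eta r_o$. By (15), $t_1\le\gamma^{-1}\log(\psi/\eta)$. When $x_o$ is close to $\bar x$, we have $s\le s_o\le r^N$ on $[0,t_1]$. On this interval, (18) gives

$$\eta r_o\le r\le\phi\le\phi_oe^{-\mu\beta t}.$$

From (10) and (14),

$$\frac{d}{dt}(2r-\phi)\ge\mu\Big(\frac{\|g\|_x^2}{\beta\phi}-2\|g\|_x\Big)-C'\sigma\|d\|\ge-\mu\beta\phi-C'\sigma\|d\|,$$

where $C'$ depends on $\eta$, $\beta$ and $\bar x$, but not on $x_o$. Integration and (17) yield

$$\eta r_o\ge2r(t_1)-\phi(x(t_1))\ge\phi_oe^{-\mu\beta t_1}-2(\phi_o-r_o)-O(s_o^q).$$

Divide by $r_o$ and let $x_o\to\bar x$. This gives

$$\eta\ge(\eta/\psi)^{\mu\beta/\gamma}-2(\alpha/\beta-1).$$

Letting $\beta\to\alpha$, we find $\eta\ge(\eta/\psi)^{\mu\alpha/\gamma}$ for every $\eta\in(0,1)$. As $\eta\to0$, this forces $\gamma\le\mu\alpha$. □
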